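# A Short Consistency Proof for Nonparametric Link Prediction in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that the kernel link predictor of Sarkar, Chakrabarti and Jordan (2012) is consistent. Its error is at most a noise term plus a bias term, divided by the number of earlier visits to the current state of the network. Orthogonality controls the noise, and the pigeonhole principle controls the number of visits. The proof needs no mixing, no classification of states and no ergodic theorem. Under the original assumptions, it also gives a finite-sample error bound that is uniform over link functions and initial distributions.

## 1. Introduction

A link predictor for a dynamic network has to learn from a single sequence of dependent snapshots. Sarkar et al. (2012), henceforth SCJ, do this by kernel regression: the probability of a link is estimated from past node pairs whose features and neighborhoods resemble those of the query. Their main result (SCJ, Theorem 3.1) says that this estimator is consistent as the number of snapshots grows and the bandwidth tends to zero.

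Their proof finds separate limits for the numerator and denominator of the estimator. This requires the long-run behavior of the underlying Markov chain, at two points. The variances are bounded by decomposing the chain into classes and invoking geometric ergodicity and strong mixing, with an additional argument for periodic classes. The means are then treated through positive recurrence.

Neither limit is needed. Once the target is subtracted from the ratio, the numerator is a sum of uncorrelated terms plus a small bias. For the denominator a lower bound suffices, and the query itself supplies one. The query is read off the *current* state, and a finite chain is unlikely to be in a state that it has seldom visited. We prove this by extending an argument of Norris et al. (2014) from the first visit to the first $m$ visits.

This note offers the following.

(1) *A self-contained proof:* The argument consists of one deterministic inequality and two lemmas of a few lines each. It quotes no limit theorem, and it treats reducible, periodic and nonstationary chains without distinguishing cases.

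(2) *A uniform rate:* The same argument bounds the error by $O_P(T^{-1/2}+b^\epsilon)$, where $b$ is the bandwidth and $\epsilon$ is the least distance between distinct datacubes. The constants do not involve the transition probabilities.

Section 2 recalls the setting and Section 3 contains the whole proof. Section 4 covers variants of the estimator. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Model and Estimator

We observe directed graphs $G_t$ on a fixed set of $n$ nodes, and $Y_t(i,j)\in\{0,1\}$ indicates the edge $i\to j$ in $G_t$. Each pair has features $\psi_t(i,j)=(s_t(i,j),d_t(i))$. The first component describes the pair, and the second is a table of counts, or *datacube*, describing the neighborhood of $i$. Both take finitely many values. With $\mathcal F_t$ denoting the history through time $t$, the model is

$$E[Y_{t+1}(i,j)\mid\mathcal F_t]=g(\psi_t(i,j)) \tag{1}$$

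for an unknown function $g$ with values in $[0,1]$.

The features are computed from a moving window of snapshots. Let the *state* $X_t$ consist of the last $p+1$ snapshots, padded at the start if necessary, so that $\psi_t(i,j)$ is a fixed function of $(X_t,i,j)$. As in SCJ (proof of Lemma 3.2), $(X_t)$ is a time-homogeneous Markov chain. This is automatic when edges are drawn independently given the past, but we do not require such independence. The chain has $k\le 2^{(p+1)n^2}$ states and an arbitrary initial distribution. We number time so that the first training step is $t=0$. Our $T$ is therefore $T-p$ in SCJ.

ESTIMATOR. For a query $\psi$, the estimator of SCJ is

$$\hat g(\psi)=\frac{\sum_{t=0}^{T-1}\sum_{i,j}\mathrm{Sim}(\psi,\psi_t(i,j))\,Y_{t+1}(i,j)}{\sum_{t=0}^{T-1}\sum_{i,j}\mathrm{Sim}(\psi,\psi_t(i,j))}, \tag{2}$$

where

$$\mathrm{Sim}\big((s,d),(s',d')\big)=b^{D(d,d')}\,I\{s=s'\}.$$

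Here $b=b_T\in(0,1)$ is the bandwidth and $D$ is a distance between datacubes. Its particular form is irrelevant. Like SCJ (Eq. (3) and Lemma 3.4), we use only that $D(d,d)=0$ and that distinct datacubes are at distance at least some $\epsilon>0$. Setting $\kappa=b^\epsilon$, we have

$$\mathrm{Sim}(\psi,\psi)=1,\qquad 0\le \mathrm{Sim}(\psi,\psi')\le\kappa\quad\text{for }\psi'\ne\psi. \tag{3}$$

To predict the link $q\to q'$ at time $T+1$, one evaluates $\hat g$ at $\psi_T(q,q')$. This query is random and is correlated with the training data.

## 3. Consistency of the Estimator

Write

$$\Delta_T=\max_{q,q'}\big|\hat g(\psi_T(q,q'))-g(\psi_T(q,q'))\big|$$

for the largest error over all query pairs, with $\Delta_T=\infty$ if any of these estimates has a zero denominator.

**Theorem 3.1** (Consistency). *If $b\to0$ as $T\to\infty$, at any rate, then $\Delta_T\xrightarrow{P}0$. More precisely, for every $\delta\in(0,1)$ and $T\ge1/\delta$, with probability at least $1-(2k^2+1)\delta$,*

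$$\Delta_T\le\frac{n^2}{\delta}\left(\frac1{\sqrt{\delta T}}+\kappa\right). \tag{4}$$

*Proof.* Define the noise at a feature value $\psi$, and the number of earlier visits to the current state, by

$$M_T(\psi)=\sum_{t=0}^{T-1}\xi_t(\psi),\qquad \xi_t(\psi)=\sum_{(i,j):\,\psi_t(i,j)=\psi}\big(Y_{t+1}(i,j)-g(\psi)\big),$$

$$V_T=\#\{0\le t<T: X_t=X_T\}.$$

Let $\psi=\psi_T(q,q')$. The difference $\hat g(\psi)-g(\psi)$ is the ratio (2) with $Y_{t+1}(i,j)-g(\psi)$ in place of $Y_{t+1}(i,j)$. We apply (3) to both parts of this ratio.

In the numerator, the terms with $\psi_t(i,j)=\psi$ sum to $M_T(\psi)$. There are at most $n^2T$ other terms, each at most $\kappa$ in absolute value. In the denominator, every $t$ with $X_t=X_T$ contributes at least $1$, since then $\psi_t(q,q')=\psi$. Hence, whenever $V_T>0$,

$$\Delta_T\le\frac{\max_\psi|M_T(\psi)|+n^2T\kappa}{V_T}. \tag{5}$$

By Lemma 3.2 below and Markov's inequality, $\max_\psi|M_T(\psi)|\le n^2\sqrt{T/\delta}$ except with probability at most $\delta$. By Lemma 3.3 with $m=\lceil\delta T\rceil\le2\delta T$, we have $V_T\ge\delta T$ except with probability at most $2k^2\delta$. Substituting into (5) gives (4). For each fixed $\delta$ the right side of (4) tends to $0$, and $\delta$ is arbitrary, so $\Delta_T\xrightarrow{P}0$. □

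The first lemma uses only the model (1).

**Lemma 3.2.** $E\big[\max_\psi M_T(\psi)^2\big]\le n^4T$.

*Proof.* For each fixed $\psi$, the variable $\xi_t(\psi)$ is $\mathcal F_{t+1}$-measurable, and $E[\xi_t(\psi)\mid\mathcal F_t]=0$ by (1). Thus $E[\xi_u(\psi)\xi_t(\psi)]=0$ for $u<t$. Each pair $(i,j)$ has just one feature value at time $t$, so $\sum_\psi|\xi_t(\psi)|\le n^2$, and hence $\sum_\psi\xi_t(\psi)^2\le n^4$. Therefore

$$E\Big[\max_\psi M_T(\psi)^2\Big]\le\sum_\psi E\big[M_T(\psi)^2\big]=\sum_{t=0}^{T-1}E\Big[\sum_\psi\xi_t(\psi)^2\Big]\le n^4T.\qquad\square$$

The second lemma holds for every time-homogeneous chain on $k$ states. The case $m=1$, and the device of restarting the chain and summing over restart times, are due to Norris et al. (2014, Proposition 1.1 and Lemma 2.1).

**Lemma 3.3.** *For all integers $m,T\ge1$, we have $P(V_T<m)\le k^2m/T$.*

*Proof.* Let $P_x$ be the law of the chain started at $x$. If $V_t<m$, then time $t$ is one of the first $m$ visits to one of the $k$ states. Any path has at most $km$ such times, so

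$$\sum_{t=1}^{T}P_x(V_t<m)\le km\qquad\text{for every }x.$$

Now fix $t\in\{1,\dots,T\}$, and count only those visits to $X_T$ that occur at times $T-t,\dots,T-1$. This count is at most $V_T$. Given $X_{T-t}=x$, it has the law of $V_t$ under $P_x$. Hence

$$P(V_T<m)\le\sum_xP(X_{T-t}=x)\,P_x(V_t<m)\le\sum_xP_x(V_t<m).$$

Summing over $t=1,\dots,T$ gives $T\cdot P(V_T<m)\le k\cdot km$. □

## 4. Variants of the Estimator

The proof is now complete. The remarks below relate it to the other forms in which the estimator appears.

KERNELS AND BANDWIDTHS. The kernel enters only through (3). Sarkar et al. (2014) use the weight $e^{-D/b}$ and also give relative weight $\zeta$ to adjacent values of $s$. Their estimator is covered by taking $\kappa=\max(e^{-\epsilon/b},\zeta)$. Moreover, $M_T$ and $V_T$ do not involve the bandwidth, so (4) holds for all bandwidths on a single event. The bandwidth may thus be chosen from the data, provided it tends to $0$ in probability.

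CANDIDATE PAIRS. One may wish to train and predict only on pairs $(i,j)$ with $j$ in the neighborhood of $i$. Append the indicator of this condition to $s_t(i,j)$. For such queries (2) is then exactly the restricted estimator, and Theorem 3.1 applies.

DATACUBE COUNTS. SCJ also write (2) as $\hat h/\hat f$, by collecting the sums over $j$ into counts $\eta^+_{i,t+1}(s)$ and $\eta_{i,t+1}(s)$. In that identity, and in the proof of their Lemma 3.4, the counts run over pairs with first endpoint $i$. Their verbal definition of a datacube instead counts all pairs in the neighborhood of $i$. Theorem 3.1 allows either convention for the feature $d_t(i)$.

In $\hat h/\hat f$, however, the first convention is needed, since consistency can fail under the second. For example, take two nodes, a single value of $s$, and neighborhoods that follow out-edges, and let every snapshot consist of the edge $1\to2$. The two nodes have different datacubes, so (1) holds with $g=1$ at node 1 and $g=0$ at node 2. Pooling both ordered pairs in the neighborhood of node 1 gives the estimate $1/2$ for every $T$.

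## 5. Related Work

The relevant literature concerns either this estimator or visit counts in finite Markov chains.

CONSISTENCY OF KERNEL LINK PREDICTORS. The model, the estimator and the consistency statement are due to SCJ, as is the use of $b^\epsilon$ to bound inexact matches. Their extended paper (Sarkar et al., 2014, Theorem 5.2 in the arXiv version) again uses strong mixing, and argues conditionally on the closed class that the chain enters. It also proves weak convergence, which we do not address. Kaul & Imaizumi (2021) study a related estimator for simplices and likewise condition on a class. We know of no earlier proof of the theorem that avoids this decomposition.

One could shorten those proofs by quoting the ergodic theorem for finite chains in place of mixing, which would even give almost sure convergence. That route still rests on absorption into a closed class, positive recurrence, and a strong law for excursions. Lemmas 3.2 and 3.3 replace all three by finite sums.

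VISIT COUNTS IN MARKOV CHAINS. Centering observations at their conditional means, as in Lemma 3.2, is classical in inference for Markov processes (Billingsley, 1961). Norris et al. (2014) showed that a $k$-state chain is at a previously unseen state at time $T$ with probability at most $k^2/T$, and that this order is sharp. Hao et al. (2018) used the underlying hitting-time bound to study prediction from the last state of a trajectory. Lemma 3.3 combines the argument of Norris et al. with a pigeonhole count of poorly visited states, of a kind familiar in reinforcement learning (e.g., Fruit et al., 2018). Our contribution is the observation that inequality (5) reduces the theorem of SCJ, including its random query, to these two elementary estimates.

## 6. Conclusions

The consistency of the SCJ estimator follows from two facts: the accumulated noise is $O_P(\sqrt T)$, and with high probability the current state has already been visited a number of times proportional to $T$. Each has a direct proof of a few lines. The resulting bound holds for all query pairs at once and is uniform over the dynamics. It depends on the number of states $k$, which can be exponential in $n^2$, so it describes the rate in $T$ and is not a practical sample-size guarantee for large graphs.
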